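# Brillinger mixing, window shape and the asymptotic normality of empirical product densities

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether Brillinger mixing by itself makes kernel estimators of product densities asymptotically normal, when they are standardized by their exact mean and variance. We take the dilates $nK$ of a convex body as sampling windows, a non-negative kernel, and a polynomially decaying bandwidth that leaves polynomially many contributing tuples. The product density is assumed to be bounded away from zero and infinity near the argument. For the second-order product density at a non-zero argument, the answer is yes if and only if the Schneider–Wieacker approximability of $K$ is positive. It is therefore yes for balls in dimension $d\ge2$ and no for cubes, where a Poisson limit can occur along a subsequence. The positive result extends to product densities of all orders. For the pair correlation function of an isotropic process in dimension $d\ge 2$, it holds for every convex body.

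**Keywords** Empirical product densities · Brillinger-mixing point processes · variance lower bounds · approximation by polytopes · pair correlation function

**Mathematics Subject Classification** 60G55 · 60F05 · 62M30 · 52A27

## 1 Introduction

Kernel estimators of product densities are standard tools in the analysis of spatial point patterns. Heinrich [7] obtained a central limit theorem (CLT) for the second-order estimator in the case of Poisson cluster processes, and Jolivet [11] outlined a proof for Brillinger-mixing processes. Heinrich and Klein [8] observed that Brillinger mixing does not give the cumulant bounds used in that outline. They proved the CLT for all expanding convex windows by adding local conditions on the higher-order cumulant measures. Biscio and Lavancier [2] applied results of this kind to determinantal processes. This leaves a question: if the additional conditions are dropped, is it only the formula for the variance that is lost, or normality itself?

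We show that the answer depends on the shape of the window. For a convex body $K\subset\mathbb R^d$, let $M(K,\varepsilon)$ be the least number of vertices of a polytope at Hausdorff distance less than $\varepsilon$ from $K$. The (lower) *approximability* of Schneider and Wieacker [19] is
$$a(K):=\liminf_{\varepsilon\downarrow0}\frac{\log M(K,\varepsilon)}{\log(1/\varepsilon)} .$$
It equals $(d-1)/2$ for ellipsoids and $0$ for polytopes. In dimensions two and three it is half the lower volume entropy of the Hilbert geometry of $K$, see Vernicos [21]. For windows $nK$, non-negative kernels and polynomial bandwidths, our main result (Corollary 3.9) says that Brillinger mixing guarantees the CLT for the second-order estimator, at non-zero arguments near which the product density is bounded above and below, exactly when $a(K)>0$.

It is known that a polynomial lower bound for the variance turns cumulant bounds of volume order into a CLT, see Janson [10], Nazarov and Sodin [17], and Błaszczyszyn et al. [3]. For counts of a *fixed* weakly dependent process in dimension $d\geq2$, such a lower bound holds whatever the shape of the window, see [17, Lemma 1.6], Kim and Torquato [12], and Krishnapur and Yogeshwaran [14]. The argument of [14, 17] uses the high-frequency behavior of one spectral density. It does not apply here, because the pairs selected by a shrinking kernel form a different random measure for each $n$. We prove a bound that is uniform over such sequences, using cumulants of all orders and the geometry of $\partial K$.

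The contrast between balls and boxes is familiar from discrepancy theory, see Beck [1]. Dwivedi et al. [6] and Smirnov and Vershynin [20] make finite random samples very regular with respect to boxes by changing few points. Our counterexample is in the same spirit. However, it has to be stationary, control all cumulant measures, act on pairs of points, and cover every $K$ with $a(K)=0$.

We now fix the notation. Point processes (PPs) $\Psi$ on $\mathbb R^d$ are simple and stationary, with intensity $\lambda>0$. As in [8], $\lambda\varrho^{(\ell)}(x_2-x_1,\dots,x_\ell-x_1)$ is the density of the $\ell$th factorial moment measure, and $\varrho=\varrho^{(2)}$. An isotropic PP has the pair correlation function (PCF) $g(\|x\|)=\varrho(x)/\lambda$. We write $|\cdot|$ for Lebesgue measure, $|\cdot|_\infty$ for the maximum norm, $b(x,r)$ for a ball, $\hat F(\omega)=\int F(x)e^{i\omega\cdot x}dx$, and $\Gamma_k$ for the $k$th cumulant. The norm $\|\cdot\|_q$ is used both for functions and for random variables.

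Let $\zeta_1,\dots,\zeta_k$ be jointly stationary random signed measures with all local moments. We denote by $[\zeta_1,\dots,\zeta_k]$ the total variation of their mixed cumulant measure on $[0,1]^d\times\mathbb R^{d(k-1)}$. By stationarity this is symmetric in its arguments. We put $[\zeta]_k=[\zeta,\dots,\zeta]$. A PP is *Brillinger-mixing*, or $B_\infty$-mixing, if its reduced factorial cumulant measures have finite total variation, or equivalently if $[\Psi]_k<\infty$ for all $k$. If $[\zeta]_2<\infty$, there is a continuous spectral density $0\le S_\zeta\le[\zeta]_2$ such that $\zeta(F)=\int F\,d\zeta$ satisfies
$$\operatorname{Var}\zeta(F)=(2\pi)^{-d}\int|\hat F|^2S_\zeta .\tag{1}$$

Constants $c,C>0$ do not depend on $n$, which is always taken sufficiently large. We write $x_n\lesssim y_n$ if $x_n=O(n^\eta y_n)$ for every $\eta>0$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. We shall use the following consequence of Marcinkiewicz's theorem.

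**Janson's theorem** [10, Theorem 1]. *If $\Gamma_1(X_n)\to\mu$, $\Gamma_2(X_n)\to\sigma^2>0$ and $\Gamma_k(X_n)\to0$ for all sufficiently large $k$, then $X_n$ converges to $\mathcal N(\mu,\sigma^2)$ in distribution and with all moments.*

Section 2 contains the estimators and the assumptions. Section 3 treats the second-order product density, Section 4 the PCF, and Section 5 higher orders. The rules for bounding cumulant measures are collected in the appendix.

## 2 Empirical product densities

The windows, bandwidths and kernels will satisfy the following condition.

**K(m).**

(i) $W_n=nK$, where $K$ is a convex body with the origin $o$ in its interior.

(ii) $b_n\to0$ and $b_n^m=|W_n|^{-\beta+o(1)}$ for some $\beta\in[0,1)$.

(iii) $k_m:\mathbb R^m\to[0,\infty)$ is bounded, has bounded support and integrates to one.

**Definition.** For $\ell\ge2$, $m=d(\ell-1)$ and $t=(t_2,\dots,t_\ell)\in\mathbb R^m$, let
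$$\hat\varrho^{(\ell)}_n(t):=\frac1{b_n^m|W_n|}\sum^*_{x_1,\dots,x_\ell\in\Psi}\mathbb 1_{W_n}(x_1)\,k_m\Big(\frac{x_2-x_1-t_2}{b_n},\dots,\frac{x_\ell-x_1-t_\ell}{b_n}\Big),$$
where the sum runs over tuples of distinct points, and let $\hat\varrho_n=\hat\varrho_n^{(2)}$. For $r>0$ let
$$\hat g_n(r):=\frac1{b_n|W_n|\,d\,|b(o,1)|}\sum^*_{x_1,x_2\in\Psi}\frac{\mathbb 1_{W_n}(x_1)}{\|x_2-x_1\|^{d-1}}\,k_1\Big(\frac{\|x_2-x_1\|-r}{b_n}\Big).$$

These are the estimators of $\lambda\varrho^{(\ell)}(t)$ and $\lambda^2g(r)$ studied in [8]. For any of them we write $X^\circ:=(X-\mathbb EX)/\sqrt{\operatorname{Var}X}$. An argument is called *regular* if the function being estimated exists and is bounded away from $0$ and $\infty$ near it. Every point of continuity with a positive value is regular.

The positive results use only the following properties of a sequence of stationary non-negative random measures $\xi_n$.

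**R.** There are numbers $N=N_n\in[n^c,n^d]$ such that, for all bounded $F,F'\ge0$ with bounded support and all $k\ge2$,
$$\mathbb E\xi_n(F)\le CN\|F\|_1,\qquad \mathbb E\,\xi_n(F)\xi_n(F')\ge cN\int FF',\qquad[\xi_n]_k\le C_kn^d .$$

**Lemma 2.1.** *Let $\Psi$ be $B_\infty$-mixing and assume* **K(m)**, *with $m=1$ for the PCF. At a regular argument, each of the above estimators is a deterministic multiple of $\xi_n(K)$, where $(\xi_n)$ satisfies* **R** *with $N=b_n^mn^d$.*

*Proof.* Let $\xi_n(B)$ be the sum in the definition of the estimator, with $W_n$ replaced by $nB$. For product densities,
$$\mathbb E\xi_n(F)=N\|F\|_1\,\lambda\int k_m(u)\varrho^{(\ell)}(t+b_nu)\,du .$$
For the second inequality, keep only those terms of $\xi_n(F)\xi_n(F')$ in which the two tuples coincide. This gives the same formula with $FF'$ and $k_m^2$. The PCF is treated in polar coordinates. The kernels have uniformly bounded values and supports, so the third inequality follows from Lemma A(b) and scaling. □

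## 3 Central limit theorems for the empirical second-order product density

### 3.1 Lower bounds for the variance

In this subsection $\xi=\xi_n$ satisfies **R**, and all test functions are bounded and supported in a fixed ball. We put $\langle F,F'\rangle=\mathbb E\,\xi(F)\xi(F')$ and $\sigma(F)^2=\operatorname{Var}\xi(F)$.

**Lemma 3.1.** *Let $X_n$ be random variables and $a_n>0$. Suppose that $|\Gamma_k(X_n)|\le C_kn^Aa_n^k$ for all $k\ge3$, where $A$ does not depend on $k$. Then $\|X_n\|_q\lesssim\|X_n\|_1+a_n$ for every $q<\infty$.*

*Proof.* Fix $\eta>0$ and $q>2$, and put $Y_n=X_n/(\|X_n\|_2+n^\eta a_n)$. The first two cumulants of $Y_n$ are bounded, and those of large order tend to zero. Add an independent standard normal variable to $Y_n$ and apply Janson's theorem along subsequences. This shows that $\|Y_n\|_q$ is bounded, so $\|X_n\|_q\le C(\|X_n\|_2+n^\eta a_n)$. By the inequalities of Hölder and Young, $\|X_n\|_2\le(2C)^{-1}\|X_n\|_q+C'\|X_n\|_1$, and the claim follows. □

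Since the sequence is arbitrary, the bound is uniform over families with the same constants. By Lemma A(a), it gives
$$\|\xi(F)\|_q\lesssim\mathbb E|\xi(F)|+\|F\|_\infty .\tag{2}$$

**Lemma 3.2.** *Let $0\le w\le1$ and $N^{-2d}\le\|w\|_1\le N^{-1}$.*

(a) *For every test function $F$, we have $|\langle w,F\rangle|\lesssim N\|w\|_1\big(\mathbb E|\xi(F)|+\|F\|_\infty\big)$.*

(b) *Let $F=f^+-f^-+f^0$, where $\int F=0$, $f^\pm\ge0$, $N\|f^\pm\|_1\le C\delta$, $\|f^0\|_\infty\le C\delta$ and $\int wf^+\ge c\|w\|_1$. Then*
$$1\lesssim\delta+\frac{\sigma(F)+\langle w,f^-\rangle}{N\|w\|_1}.$$

*Proof.* By (2), $\|\xi(w)\|_2\lesssim1$. If $1/q+1/q'=1$ and $q>2$, then
$$\|\xi(w)\|_{q'}\le\|\xi(w)\|_1^{1-2/q}\|\xi(w)\|_2^{2/q}\lesssim N\|w\|_1N^{4d/q}.$$
As $q$ may be arbitrarily large, Hölder's inequality and (2) prove (a).

In (b) we have $\mathbb E\xi(F)=0$. Hence $|\langle w,F\rangle|\lesssim\sigma(F)$ and $\mathbb E|\xi(f^0)|\le\sigma(F)+C\delta$. Using **R** and (a), we obtain
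$$cN\|w\|_1\le\langle w,f^+\rangle=\langle w,F+f^--f^0\rangle\lesssim\sigma(F)+\langle w,f^-\rangle+N\|w\|_1(\sigma(F)+\delta).$$
Divide by $N\|w\|_1\le1$. □

Now let $d\ge2$ and write
$$K=\{(y,z)\in D\times\mathbb R:\ \phi^-(y)\le z\le\phi^+(y)\},$$
where $D\subset\mathbb R^{d-1}$, $\phi^+$ is concave and $\phi^-$ is convex. We need an elementary estimate. If $\phi$ is convex or concave on a convex subset of a cube of side $s$ in $\mathbb R^{d-1}$, and $I$ is an interval, then
$$|\{\phi\in I,\ |\nabla\phi|_\infty\ge\tau\}|\le2d\,s^{d-2}|I|/\tau .\tag{3}$$
Indeed, on each line parallel to a coordinate axis, $\phi$ consists of at most two monotone pieces.

**Lemma 3.3.** *Let $a(K)>0$ and $\gamma=\min\{1,a(K)/(2d^2)\}$. Let $1/\theta$ be a sufficiently large integer and $M=\lceil\theta^{-\gamma}\rceil$. After permuting and reflecting the coordinates, there are $v_1,\dots,v_{2M}\in[-1,1]^{d-1}$ such that $|v_i-v_j|_\infty\ge\theta$ for $i\ne j$ and*
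$$|\{y\in D:|\nabla\phi^+(y)-v_i|_\infty\le\theta^3\}|\ge\theta^{3d}.$$

*Proof.* Divide the facets of $[-1,1]^d$ into cubes of side $\theta$ and project these radially onto the unit sphere. Let $\mu_K$ be the surface area measure of $K$. Call a cell heavy if its $\mu_K$-measure is at least $\theta^d$. The other cells have total measure $O(\theta)$.

Suppose there are $M_0$ heavy cells, and choose a direction in each. Let $P$ be the intersection of the corresponding supporting half-spaces of $K$ with a fixed cube containing $K$. The support functions satisfy $h_P-h_K\le C\theta$ on heavy cells and $h_P-h_K\le C$ everywhere. Minkowski's first inequality [18, Section 7.2] gives
$$|K|^{1-1/d}|P|^{1/d}\le\frac1d\int h_P\,d\mu_K\le|K|+C\theta,$$
so that $|P\setminus K|\le C\theta$.

If some $x\in P$ has distance $\varepsilon$ from $K$, then $\operatorname{conv}(K\cup\{x\})\setminus K$ contains a ball of radius $c\varepsilon$. Thus $P$ is within Hausdorff distance $C\theta^{1/d}$ of $K$. It has at most $(M_0+2d)^d$ vertices, and therefore $M_0\theta^\gamma\to\infty$ as $\theta\downarrow0$.

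A fixed fraction of the heavy cells come from cubes that lie in one facet and have mutual distances at least $\theta$. We may assume that this facet is $\{z=1\}$. For each such cube, $-\nabla\phi^+$ lies in the cube on a set of measure at least $\theta^d/\sqrt d$. One of its $\theta^{-2(d-1)}$ subcubes of side $\theta^3$ receives measure at least $\theta^{3d}$. Let $-v_i$ be the center of that subcube. □

**Proposition 3.4.** *If $a(K)>0$ and $(\xi_n)$ satisfies* **R**, *then $\operatorname{Var}\xi_n(K)\gtrsim N^{\gamma/(32d)}$.*

*Proof.* We construct $M$ filtered copies of $\mathbb 1_K$ whose filters are nearly disjoint in frequency, and apply Lemma 3.2 to each. Let $\theta=1/\lfloor N^{1/(16d)}\rfloor$, fix an integer $J\ge(12d+4)/\gamma$, and put $\delta=\theta^{1/J}$.

*Step 1: scales.* With the slopes of Lemma 3.3, let
$$D_i^\pm(\tau)=\{|\nabla\phi^\pm-v_i|_\infty\le\tau\},\qquad m_i(\tau)=|D_i^+(\tau)|+|D_i^-(\tau)| .$$
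We have $\theta^{3d}\le m_i(\theta^3)\le m_i(\theta^2)\le C$. Hence one of the $J$ values $\tau_i=\theta^3\delta^{-j}$, $0\le j<J$, satisfies
$$m_i(\tau_i/\delta)\le C\delta^{-3d}m_i(\tau_i).$$
By (1), replacing $K$ by $-K$ does not change the variance. After doing so if necessary and renumbering, we may assume that $D_i:=D_i^+(\tau_i)$ has measure at least $m_i(\tau_i)/2$ for $i=1,\dots,M$. Put
$$r_i=\frac{\delta}{Nm_i(\tau_i/\delta)}\le\theta^{13d},\qquad s_i=\frac{r_i}{2d\tau_i}\le\theta^{10d},$$
$$T_i^\pm=\{(y,z):y\in D,\ \phi^\pm(y)-r_i<z\le\phi^\pm(y)\},\qquad E_i=T_i^+\cap(D_i\times\mathbb R).$$
Then $|D_i|\ge\theta^{3d}/2$ and $c\delta^{3d+1}\le N|E_i|\le\delta$.

*Step 2: test functions.* Let $h$ be uniformly distributed on $[-s_i,s_i]^{d-1}$ and let $Y_i=(h,v_i\cdot h)$. Define
$$F_i(x)=\mathbb P(x+Y_i\in T_i^+)-\mathbb P(x+Y_i\in T_i^-).$$
Almost everywhere, $\mathbb 1_{T_i^+}-\mathbb 1_{T_i^-}=\mathbb 1_K-\mathbb 1_{K-r_ie_d}$. Hence $\int F_i=0$, and for $\omega=(\omega',\omega_d)$,
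$$|\hat F_i(\omega)|\le|\hat{\mathbb 1}_K(\omega)|\,\min\{2,r_i|\omega_d|\}\,\min\Big\{1,\frac1{s_i|\omega'+\omega_dv_i|_\infty}\Big\}.$$
For all but at most one $i$ we have $|\omega'+\omega_dv_i|_\infty\ge\theta|\omega_d|/2$. The product of the two minima is then at most $4d\tau_i/\theta\le4d\theta$. Since $M\theta^2\le1$, (1) gives
$$\sum_{i=1}^M\sigma(F_i)^2\le C\operatorname{Var}\xi(K).\tag{4}$$

Let $f_i^\pm(x)$ be the probability that $x+Y_i\in T_i^\pm\cap(D_i^\pm(\tau_i/\delta)\times\mathbb R)$. Then $\|f_i^+\|_1+\|f_i^-\|_1=\delta/N$. Apply (3) to the functions $h\mapsto\phi^\pm(y+h)-v_i\cdot h$. It shows that
$$0\le\mathbb P(x+Y_i\in T_i^\pm)-f_i^\pm(x)\le C\delta .$$
Thus $F_i=f_i^+-f_i^-+f_i^0$ with $\|f_i^0\|_\infty\le C\delta$.

*Step 3: the positive part.* On $D_i$ we have $|(\nabla\phi^+-v_i)\cdot h|\le r_i/2$. If $y\in D_i$ and $y+sh\in D_i$ for some $s\ge1$, concavity therefore implies
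$$|\phi^+(y+h)-\phi^+(y)-v_i\cdot h|\le r_i/2 .$$
The remaining points of $D_i$ lie in one segment of length $\|h\|$ on each line parallel to $h$. Their measure is $O(s_i)=o(|D_i|)$. Consequently $|E_i\cap(T_i^+-Y_i)|\ge(\frac12-o(1))|E_i|$.

Let $Q=[0,N^{-2}]^d$ and $w_i=\mathbb 1_{E_i}*\mathbb 1_Q/|Q|$, so that $\|w_i\|_1=|E_i|$. The set $T_i^+$ is a difference of two bounded convex sets. A translation by an element of $Q$ thus changes it by a set of measure $O(N^{-2})=o(|E_i|)$. It follows that $\int w_if_i^+\ge\|w_i\|_1/4$, and Lemma 3.2(b) yields
$$1\lesssim\delta+\delta^{-3d-1}\sigma(F_i)+\frac{\langle w_i,f_i^-\rangle}{N|E_i|}.\tag{5}$$

*Step 4: the negative part.* Put $G_i(u)=|E_i|^{-1}\int_{E_i}f_i^-(x+u)\,dx$. We claim that, for each $u$, $G_i(u)\le\theta$ for all but at most one $i$. Note that
$$G_i(u)\le\mathbb E\,|E_i\cap(T_i^--u-Y_i)|/|E_i| .$$
Let $\rho=\theta^{5d}$ and $K'=(1-\rho)K$.

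Suppose first that $K'$ meets $K'-u$, and write $u+Y_i=(u',u_d)$. Since $\|Y_i\|=o(\rho)$, the concave function $\phi(y)=\phi^+(y)-\phi^-(y+u')+u_d$ is at least $c\rho$ at some point $y_0$. The set $\{\phi\ge r_i\}$ therefore contains the image of $\{\phi\ge-r_i\}$ under a homothety with center $y_0$ and ratio $1-Cr_i/\rho$. Hence $|\{|\phi|<r_i\}|\le Cr_i/\rho\le C\rho$. Every point $(y,z)$ of $E_i\cap(T_i^--u-Y_i)$ satisfies $|\phi(y)|<r_i$, so $G_i(u)\le C\rho/|D_i|\le\theta$.

Otherwise a hyperplane separates $K'$ from $K'-u$. Let $(\nu',\nu_d)$ be its normal, scaled to have maximum norm one. For $(y,z)\in E_i\cap(T_i^--u-Y_i)$, the point $(y,\phi^+(y))$ is within $C\rho$ of both bodies, and so of the hyperplane. Thus $\nu'\cdot y+\nu_d\phi^+(y)$ lies in a fixed interval of length $C\rho$.

At most one $i$ satisfies $|\nu'+\nu_dv_i|_\infty<\theta/4$, because two such indices would force $|\nu_d|<1/2$ and $|\nu'|_\infty<1$. For every other $i$, the gradient of $\nu'\cdot y+\nu_d\phi^+(y)$ has maximum norm at least $\theta/8$ on $D_i$. By (3), $G_i(u)\le C\rho/(\theta|D_i|)\le\theta$. This proves the claim.

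It follows that $G=M^{-1}\sum_iG_i$ satisfies $\|G\|_\infty\le M^{-1}+\theta\le2\delta$ and $N\|G\|_1\le\delta$. By stationarity and Lemma 3.2(a),
$$\frac1M\sum_{i=1}^M\frac{\langle w_i,f_i^-\rangle}{N|E_i|}=\frac{\langle\mathbb 1_Q,G\rangle}{N|Q|}\lesssim\delta .$$

*Step 5: conclusion.* Average (5) over $i$. Since $\delta\le n^{-c}$, we obtain $M^{-1}\sum_i\sigma(F_i)\gtrsim\delta^{3d+1}$. Now (4) gives $\operatorname{Var}\xi(K)\gtrsim M\delta^{6d+2}\ge\theta^{-\gamma/2}$. □

### 3.2 Central limit theorems

**Theorem 3.5.** *Let $\Psi$ be a $B_\infty$-mixing PP, assume* **K(d)**, *and let $a(K)>0$. Then, at every regular argument $t$,*
$$\hat\varrho_n(t)^\circ\xrightarrow[n\to\infty]{d}\mathcal N(0,1).$$
*If $u_1,\dots,u_q$ are regular, then $(\hat\varrho_n(u_i)^\circ)_{i=1}^q$ converges in distribution to $\mathcal N(0_q,\Sigma)$ along every subsequence on which its covariance matrix converges to $\Sigma$.*

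*Proof.* By Lemma 2.1 and Proposition 3.4, the sum defining $\hat\varrho_n(u_i)$ has standard deviation at least $n^c$. A fixed linear combination $X_n$ of the standardized estimators is therefore a centered sum over pairs whose weights are $O(n^{-c})$ and have bounded range. Lemma A gives $\Gamma_k(X_n)=O(n^{d-ck})$, which tends to zero for $k>d/c$. Apply Janson's theorem and the Cramér–Wold device. A vanishing limit variance is covered by Chebyshev's inequality. □

### 3.3 Non-normal limits

In this subsection $d\geq1$, $a(K)=0$, $t\ne o$, and **K(d)** holds with $\beta>0$. We first add a few pairs of points that cancel almost all the fluctuation of $\hat\varrho_n(t)$. We then add rare clusters that dominate what is left.

The cancellation needs filters adapted to the window. Fix a smooth function $\Phi:[0,\infty)\to[0,1]$ with $\Phi=0$ on $[0,\frac12]$ and $\Phi=1$ on $[1,\infty)$. The decomposition in the next proof follows the idea of Hörmander's slowly varying metrics [9, Section 18.4].

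**Lemma 3.6.** *Along a subsequence of $n$, there are polytopes $P=P_n$ with $|W_n\triangle P|\le1$ and functions $U=U_n>0$ with $|\hat{\mathbb 1}_P|\lesssim U$, such that the following holds uniformly in $\tau\ge1$.*

(a) *$|\{U>\tau/2\}|\lesssim1/\tau$ and $\int_{\{U\le\tau\}}U^2\lesssim\tau$.*

(b) *There is a real continuous function $h$, supported in $b(o,n^2)$, with $\|h\|_1\lesssim1$ and $\|h\|_\infty\lesssim1/\tau$, whose distance from the inverse Fourier transform of $\Phi(U/\tau)$ is negligible in $L^1$ and in $L^\infty$.*

*Proof.* Take $\varepsilon\downarrow0$ along a sequence with $M(K,\varepsilon)=\varepsilon^{-o(1)}$, and let $n=\lfloor\varepsilon^{-1/(d+1)}\rfloor$. Dilating the approximating polytope by $n$ gives a polytope $P$ with $n^{o(1)}$ vertices and $|W_n\triangle P|\to0$.

Let $\mathcal V$ be the set of differences of vertices of $P$. Let $I$ run through the bases of $\mathbb R^d$ contained in $\mathcal V$, and let $\mathsf B\lesssim1$ be their number. Put
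$$U_I(\omega)=|\det I|\prod_{v\in I}\big(1+(v\cdot\omega)^2\big)^{-1/2},\qquad U=\sum_IU_I .$$

Consider a simplex $\Delta$ with vertices $x_0,\dots,x_d$, ordered so that $s_j=\omega\cdot x_j$ increases. By the Hermite–Genocchi formula, $|\hat{\mathbb 1}_\Delta(\omega)|$ is $d!\,|\Delta|$ times the modulus of the divided difference of $e^{is}$ at $s_0,\dots,s_d$. This divided difference is $O(\prod_j(1+s_j-s_{j-1})^{-1})$. The bound is trivial if $s_d-s_0\le1$, and otherwise follows inductively from the recursion for divided differences. Hence $|\hat{\mathbb 1}_\Delta(\omega)|\le CU_I(\omega)$ with $I=\{x_j-x_{j-1}\}$. Triangulating $P$ without new vertices gives $|\hat{\mathbb 1}_P|\lesssim U$.

For $0<\eta<1$ we have $\int U_I^{1+\eta}=C_\eta|\det I|^\eta$. Thus $\int U^{1+\eta}\lesssim n^{d\eta}$, which implies (a).

For (b), let $\chi=\Phi(U/\tau)$ and
$$|u|_\omega=\max_{v\in\mathcal V}|v\cdot u|\big(1+(v\cdot\omega)^2\big)^{-1/2}.$$
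The derivatives of $\log U_I$, $\log U$, $\operatorname{arsinh}(v\cdot\omega)$ and $\chi$ in directions $u_1,\dots,u_q$, $q\geq1$, are bounded by $C_q\prod_i|u_i|_\omega$. Choose a smooth $\psi$, supported in $[-1,1]$, whose integer translates sum to one. Then $\chi$ is the sum over $I$ and $j\in\mathbb Z^I$ of
$$\chi_{I,j}=\chi\,\frac{\Phi(\mathsf BU_I/U)}{\sum_{I'}\Phi(\mathsf BU_{I'}/U)}\prod_{v\in I}\psi\big(\operatorname{arsinh}(v\cdot\omega)-j_v\big),$$
where the denominator is at least one.

On the support of $\chi_{I,j}$ we have $U_I\ge U/(2\mathsf B)\ge1/(4\mathsf B)$. This forces $|j_v|\le C\log n$, so the number of non-zero pieces is $\lesssim1$. In the linear coordinates $v\cdot\omega/\cosh j_v$, $v\in I$, the support lies in a fixed box. By Cramer's rule, the corresponding coordinate directions $u$ satisfy $|u|_\omega\le C\max_{I'}U_{I'}/U_I\le C\mathsf B$ there. All derivatives of $\chi_{I,j}$ in these coordinates are therefore $\lesssim1$. So is the $L^1$ norm of its inverse Fourier transform, which is invariant under linear changes of coordinates.

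Thus the inverse transform $h^0$ of $\chi$ has $\|h^0\|_1\lesssim1$. It is real because $\chi$ is even, and $\|h^0\|_\infty\lesssim1/\tau$ by (a). Since $|u|_\omega\le Cn\|u\|$, integration by parts gives $|h^0(x)|\lesssim(n/\|x\|)^q$ for every $q$. Let $h$ be $h^0$ times a continuous cutoff supported in $b(o,n^2)$ and equal to one on $b(o,n^2/2)$. □

Let $\mathcal T$ be the class of finitely dependent PPs whose product densities of each order are bounded and whose $\varrho$ is continuous. These PPs are $B_\infty$-mixing by Lemma A(d).

**Proposition 3.7.** *Let $\Psi\in\mathcal T$, $q\ge8$ and $\varepsilon>0$. For infinitely many $n$ there are a process $\Psi'\in\mathcal T$, containing $\Psi$ and jointly stationary with it, and a Poisson variable $Z$ with mean one, such that*
$$\max_{k\le q}\big|[\Psi']_k-[\Psi]_k\big|\le\varepsilon,\qquad\|\lambda'\varrho'-\lambda\varrho\|_\infty\le\varepsilon,\qquad\|\hat\varrho_n'(t)^\circ-(Z-1)\|_2\le\varepsilon .$$
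*Here primes refer to $\Psi'$.*

*Proof.* Let $n$ run through the subsequence of Lemma 3.6. Put $p=b_n^d$ and $\kappa(v)=k_d((v-t)/b_n)$, so that $\|\kappa\|_1=p$ and $\kappa$ vanishes near $o$ and $-t$. For random measures $\zeta,\zeta'$ define
$$(\zeta\circ_H\zeta')(dx)=\zeta(dx)\int H(y-x)\,\zeta'(dy),\qquad\circ=\circ_\kappa,\qquad\bar\zeta=\zeta-\mathbb E\zeta .$$
Then $p|W_n|\hat\varrho_n(t)=(\Psi\circ\Psi)(W_n)$. Random fields are identified with the measures of which they are densities.

Fix a continuous, compactly supported probability density $\varphi$ with $k_0:=\int k_d\varphi>0$, and let $\varphi_n(v)=p^{-1}\varphi((v-t)/b_n)$. Set
$$\theta=n^{-d\beta(1-\beta)/(4q)},\qquad\lambda_i=p\theta^i,\qquad\tau_i=(\lambda_i\theta^3)^{-1}\quad(i\geq0),$$
and $\tau_{-1}=0$. Fix $J$ with $\theta^J\le n^{-d}$. Let $h_i$ be the filter of Lemma 3.6 for $\tau=\tau_i$.

*Step 1: construction.* Start with $\Psi_0=\Psi$. Given $\Psi_i$ with $i<J$, put
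$$\Xi_i=\Psi_i\circ\Psi_i,\qquad X=h_i*\bar\Xi_i/k_0 .$$
Let $\Lambda$ be the field $\lambda_{i+1}-X$, truncated to the interval $[0,2\lambda_{i+1}]$, and write $\Lambda=\lambda_{i+1}-X+\Delta$.

Take an independent Poisson process of intensity $2\lambda_{i+1}$ and retain each point $x$ with probability $\Lambda(x)/(2\lambda_{i+1})$. Give each retained point a partner $x+V$, where the displacements $V$ are independent with density $\varphi_n$. Let $\Pi_{i+1}$ consist of the retained points and their partners, and let $\Psi_{i+1}=\Psi_i+\Pi_{i+1}$.

All these objects are jointly stationary and finitely dependent with range $O(n^2)$. By domination, the counts of $\Psi_i$ in a fixed ball have bounded moments of each order.

Call a family of random measures *controlled* if each of its mixed cumulant norms $[\,\cdots]$ is $\lesssim1$. Call a member *sparse* if all those involving it are $\lesssim p$. By Lemma A, a controlled family remains controlled if we adjoin linear combinations, convolutions with kernels of $L^1$ norm $\lesssim1$, or products $\circ_H$ with $\|H\|_1+\|H\|_\infty\lesssim1$. Convolutions and linear combinations of sparse members are sparse, and so are products with a sparse factor.

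We prove two assertions by induction on $i\le J$, writing $S_i=S_{\Xi_i}$.

**(A$_i$)** The family $\Psi,\Xi_0,\Pi_1,\dots,\Pi_i$ is controlled, and $\Xi_0,\Pi_1,\dots,\Pi_i$ are sparse. Consequently $\Xi_i$ is sparse.

**(B$_i$)** For $0\le j\le i$, we have $S_i\lesssim\lambda_j$ on $\{U\ge\tau_{j-1}\}$.

For $i=0$, the bounded product densities give $\mathbb E\,\Xi_0(B)\Psi(B)^k=O(p)$ for every fixed ball $B$. The range of dependence of $(\Psi,\Xi_0)$ is bounded, so both assertions follow from Lemma A(d).

*Step 2: proof of (A$_{i+1}$).* On the support of $\Phi(U/\tau_i)$ we have $U\ge\tau_{i-1}$. Hence (B$_i$) and Lemma 3.6 give
$$\operatorname{Var}X(o)\lesssim\lambda_i/\tau_i=\lambda_{i+1}^2\theta .$$
Moreover $\|h_i\|_\infty\lesssim\lambda_{i+1}\theta^2$. By (A$_i$), Lemma 3.1 applies with $a_n=\lambda_{i+1}\theta$ and $A=2d+1$. It shows that $\|X(o)\|_k\lesssim\lambda_{i+1}\theta^{1/2}$ for every $k$.

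Since $|\Delta|\le|X|\,\mathbb 1\{|X|>\lambda_{i+1}\}$, all moments of $\Delta(o)$ are negligible. By Lemma A(d) and Hölder's inequality, so are all mixed cumulant norms involving $\Delta$. Thus $\Lambda$ can be adjoined as a sparse member, and Lemma A(c) gives (A$_{i+1}$).

*Step 3: proof of (B$_{i+1}$).* Let $\mathcal G$ be generated by $\Psi,\Pi_1,\dots,\Pi_i$, and let $\Lambda'=\Lambda+\varphi_n*\Lambda$ be the conditional intensity of $\Pi_{i+1}$. The Mecke formula gives
$$\mathbb E[\Xi_{i+1}\mid\mathcal G]=\Xi_i+k_0\Lambda+\Psi_i\circ\Lambda'+\Lambda'\circ\Psi_i+\Lambda'\circ\Lambda' .$$
We claim that
$$\bar\Xi_{i+1}=\bar\Xi_i-h_i*\bar\Xi_i+R,\qquad\text{where }S_R\lesssim\lambda_{i+1}.\tag{6}$$
The remainder $R$ is the centered sum of $k_0\Delta$, of $\Xi_{i+1}-\mathbb E[\Xi_{i+1}\mid\mathcal G]$, and of the last three products. The first of these is negligible.

For the second, adding a pair $\{x,x+v\}$ changes $\Xi_{i+1}(F)$ by at most
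$$C\big(|F(x)|+|F(x+v)|\big)\big(1+\Psi_{i+1}(B+x)\big)+C\int_{B+x}|F|\,d\Psi_{i+1},$$
where $B$ is a fixed ball. By the Cauchy–Schwarz inequality and stationarity, the integral over $x$ of the mean square of this expression is $O(\|F\|_2^2)$. The Poincaré inequality for Poisson processes [15, Theorem 18.7], applied given $\mathcal G$, bounds the expected conditional variance of $\Xi_{i+1}(F)$ by $C\lambda_{i+1}\|F\|_2^2$. The spectral density is thus $O(\lambda_{i+1})$.

Each of the three products has the form $\zeta\circ\Lambda'$ or $\Lambda'\circ\zeta$, where $\zeta$ belongs to the controlled family. Write $\zeta=\mathbb E\zeta+\bar\zeta$ and
$$\Lambda'=2\lambda_{i+1}+H*\bar\Xi_i+(\Delta+\varphi_n*\Delta),\qquad H=-(h_i+\varphi_n*h_i)/k_0 .$$
Four kinds of terms arise.

- Terms containing $\Delta$ have negligible spectral density, by Lemma A(b).
- Products of $\zeta$ with the constant $2\lambda_{i+1}$ have spectral density $\lesssim\lambda_{i+1}^2$.
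- Products of $\mathbb E\zeta$ with $H*\bar\Xi_i$ have spectral density $\lesssim p^2|\hat h_i|^2S_i\lesssim p^2\lambda_i\le\lambda_{i+1}$.
- Products of $\bar\zeta$ with $H*\bar\Xi_i$, in either order, can be written as $\zeta'\circ_{H'}\bar\Xi_i$. Here $\zeta'$ is $\bar\zeta$ or its convolution with $\kappa(-\cdot)$, and $\|H'\|_1\lesssim1$, $\|H'\|_\infty\lesssim\lambda_{i+1}$. Apply Lemma A(b) to the second cumulant. All four factors are centered, so a contributing partition has at most two blocks. One of the two edges therefore lies outside the spanning tree, and the bound is $\lesssim\lambda_{i+1}$.

This proves (6), and hence $S_{i+1}\le2|1-\hat h_i|^2S_i+2S_R$. The function $1-\hat h_i$ is bounded, and it is negligible on $\{U\ge\tau_i\}$. This gives (B$_{i+1}$).

*Step 4: the remaining variance.* By (1), (B$_J$) and Lemma 3.6(a),
$$\operatorname{Var}\Xi_J(P)\lesssim\sum_{j<J}\lambda_j\int_{\{U\le\tau_j\}}U^2+\lambda_J|P|\lesssim\theta^{-3}.$$
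Since $|W_n\triangle P|\le1$ and $S_J\lesssim1$, also $\operatorname{Var}\Xi_J(W_n)\lesssim\theta^{-3}$.

*Step 5: rare clusters.* Let $L=\lceil\theta^{-2}\rceil$. Let $\Pi^*$ be an independent Poisson cluster process with parent intensity $1/|W_n|$. Each cluster consists of the parent and $L$ partners, with independent displacements of density $\varphi_n$. Put $\Psi'=\Psi_J+\Pi^*$, and let $Z$ be the number of parents in $W_n$. The contributions to $(\Psi'\circ\Psi')(W_n)-\Xi_J(W_n)$ are as follows.

- Pairs within a cluster contribute $Lk_0Z$, up to an error of $L^2$ norm $O(\sqrt L)$.
- Pairs between $\Pi^*$ and $\Psi_J$ contribute $O(L\sqrt p)$ in $L^2$. Indeed, the two processes are independent, and the total weight of the pairs that a fixed point forms with $\Psi_J$ has second moment $O(p)$.
- Pairs from different clusters require two parents at bounded distance, and contribute $O(L^2|W_n|^{-1/2})$ in $L^2$.

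The three error terms and the standard deviation of $\Xi_J(W_n)$ are all $o(L)$. Hence $\hat\varrho'_n(t)^\circ-(Z-1)\to0$ in $L^2$. Furthermore, (A$_J$) gives
$$\big|[\Psi']_k-[\Psi]_k\big|\lesssim p+L^k/|W_n|,$$
and therefore the left-hand side tends to zero for $k\le q$.

The process $\Psi'$ is contained in the union of $\Psi$, $\Pi^*$ and the unthinned pair processes of Step 1. These are independent and have bounded product densities of each order, so the same bounds hold for $\Psi'$. The same domination gives
$$0\le\lambda'\varrho'-\lambda\varrho\le C\big(\lambda_1/p+L^2/(p|W_n|)\big)\to0 .$$
Finally, passing from $\Psi_i$ to $\Psi_{i+1}$ adds to the second-order density the terms $\mathbb E\Lambda(o)\,\varphi_n(\pm v)$, $\mathbb E\Lambda'(o)\Lambda'(v)$ and $\mathbb E\int_{[0,1]^d}\Lambda'(x\pm v)\Psi_i(dx)$. These are continuous in $v$, since $\Lambda'$ is bounded with continuous paths. The terms added by $\Pi^*$ are continuous as well. Thus $\Psi'\in\mathcal T$. □

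**Theorem 3.8.** *Assume* **K(d)** *with $\beta>0$. Let $a(K)=0$, $t\ne o$ and $\varepsilon>0$. Then there is a $B_\infty$-mixing PP with continuous $\varrho$ and $1\le\lambda\varrho\le1+\varepsilon$ such that, along a subsequence,*
$$\hat\varrho_n(t)^\circ\xrightarrow{d}Z-1,$$
*where $Z$ is Poisson distributed with mean one.*

*Proof.* Let $\Psi^{(0)}$ be a Poisson process of intensity one. Obtain $\Psi^{(j)}$ from $\Psi^{(j-1)}$ by Proposition 3.7, with $q=j+8$, a tolerance $\varepsilon_j\le2^{-j}\varepsilon$ and an index $n_j>n_{j-1}$. Let $\Psi$ be the increasing union of these processes.

For each $k$, the norms $[\Psi^{(j)}]_k$ are bounded in $j$. The moment measures therefore increase to locally finite limits, and the cumulant measures converge in total variation on bounded sets. Hence $[\Psi]_k<\infty$. The functions $\lambda\varrho$ converge uniformly, to a continuous limit with values in $[1,1+\varepsilon]$.

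The $n_j$th estimator depends only on the points in a bounded set $B_j$. The processes $\Psi$ and $\Psi^{(j)}$ differ in $B_j$ with probability at most $|B_j|\sum_{i>j}\varepsilon_i$. Since $[\Psi]_k\le1+\varepsilon$ for $k\le8$, the moment $\mathbb E\Psi(B_j)^8$ has a bound independent of the later choices. By Hölder's inequality, we can choose the $\varepsilon_i$, $i>j$, so small that the standardized $n_j$th estimators of $\Psi$ and $\Psi^{(j)}$ differ by at most $1/j$ in $L^2$. □

Theorems 3.5 and 3.8 together give the characterization.

**Corollary 3.9.** *Assume* **K(d)** *with $0<\beta<1$, and let $t\ne o$. The following are equivalent.*

(i) *For every $B_\infty$-mixing PP for which $t$ is regular, $\hat\varrho_n(t)^\circ$ converges in distribution to $\mathcal N(0,1)$.*

(ii) *$a(K)>0$.*

**Remark 3.10.** Statement (i) holds for ellipsoids in dimension $d\ge2$. It fails for all polytopes, and in particular always when $d=1$. Strict convexity and a $C^1$ boundary are not enough. Indeed, for each $j$, the bodies with $M(K,\varepsilon)\le\varepsilon^{-1/j}$ for some $\varepsilon<1/j$ form an open dense set. So $a(K)=0$ for a typical convex body in the sense of Baire, while a typical body is strictly convex and $C^1$ by Klee [13].

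## 4 Central limit theorems for the empirical pair correlation function

If the law of the process is invariant under rotations, the restriction on the window disappears.

**Theorem 4.1.** *Let $\Psi$ be an isotropic $B_\infty$-mixing PP in dimension $d\ge2$, and assume* **K(1)** *with an arbitrary convex body $K$. Then $\hat g_n(r)^\circ\xrightarrow{d}\mathcal N(0,1)$ at every regular $r>0$.*

*Proof.* As in Theorem 3.5, it suffices to bound $\operatorname{Var}\xi(K)$ from below by a power of $N$, where $\xi=\xi_n$ is the measure of Lemma 2.1. This measure is isotropic, so $S_\xi$ is radial.

Let $\Theta(x)$ be the average of $|K\cap(K+x')|$ over the sphere $\|x'\|=\|x\|$. Then $\hat\Theta$ is the spherical average of $|\hat{\mathbb 1}_K|^2$, and $\operatorname{Var}\xi(K)=(2\pi)^{-d}\int\hat\Theta S_\xi$. Brandolini, Hofmann and Iosevich [4] proved that $\hat\Theta(\omega)\le C(1+\|\omega\|)^{-d-1}$ for every convex body.

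Put $\delta=N^{-1/(12d^2)}$ and $s=\delta^3N^{-1/d}$. Let $\mu$ be the uniform distribution on $b(o,s)$, and let $F=(\Theta-\mu*\Theta)/s$. Then $\int F=0$ and $|1-\hat\mu(\omega)|\le C\min\{1,s\|\omega\|\}^2$. Since $\hat\Theta(\omega)\le C\|\omega\|^{-3}$, we obtain
$$\sigma(F)^2\le s^{-2}\sup\big(\hat\Theta\,|1-\hat\mu|^2\big)\operatorname{Var}\xi(K)\le Cs\operatorname{Var}\xi(K).\tag{7}$$
The Fourier transform of surface measure on the unit sphere is $O(\|x\|^{-1/2})$. Fourier inversion in polar coordinates therefore gives
$$|F(x)|\le C\int_0^\infty\min\{1,u^{-2}\}\Big(\frac{s}{u\|x\|}\Big)^{1/2}du\le C\Big(\frac s{\|x\|}\Big)^{1/2}.$$

For a unit vector $e$, the volume $|K|-|K\cap(K+ue)|$ is the integral of $\min\{u,\text{chord length}\}$ over the lines parallel to $e$. Chords meeting $(1-Cu)K$ have length at least $u$. Hence $\Theta(x)=|K|-c_K\|x\|+O(\|x\|^2)$ with $c_K>0$.

Define $f^+$ to be zero outside $b(o,s\delta^{-2})$, and on this ball put
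$$f^+(x)=\frac{c_K}s\Big(\int\|x-y\|\,\mu(dy)-\|x\|\Big).$$
By Jensen's inequality, $0\le f^+\le c_K$, and $f^+\ge c_K/6$ on $b(o,s/4)$. Moreover $N\|f^+\|_1\le C\delta$ and $\|F-f^+\|_\infty\le C(\delta+s\delta^{-4})\le C\delta$.

Lemma 3.2(b), with $f^-=0$ and $w=\mathbb 1_{b(o,s/4)}$, gives $\sigma(F)\gtrsim\delta^{3d}$. By (7), $\operatorname{Var}\xi(K)\gtrsim\delta^{6d}/s\ge N^{1/(2d)}$. □

## 5 Central limit theorems for empirical higher-order product densities

Proposition 3.4 makes no reference to the order of the product density. This gives the following extension of Theorem 3.5.

**Theorem 5.1.** *Let $\Psi$ be a $B_\infty$-mixing PP and $\ell\ge2$. Assume* **K(d(ℓ−1))** *and $a(K)>0$. Then $\hat\varrho^{(\ell)}_n(t)^\circ\xrightarrow{d}\mathcal N(0,1)$ at every regular $t$. The statement of Theorem 3.5 on finitely many regular arguments also holds.*

*Proof.* By Lemma 2.1 and Proposition 3.4, the sum over $\ell$-tuples has standard deviation at least $n^c$. By Lemma A, the $k$th cumulant of any fixed linear combination of standardized estimators is $O(n^{d-ck})$. Janson's theorem applies as before. □

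We do not prove a converse for $\ell\ge3$. Signed kernels and general sequences of convex windows, both allowed in [8], are also not covered here.

## Appendix: Bounds for indecomposable integrals

The following rules combine classical cumulant identities with the definition of $[\,\cdots]$. All random signed measures are jointly stationary, and their total variations have all local moments.

**Lemma A.**

(a) *We have $|\Gamma_k(\zeta(F))|\le[\zeta]_k\|F\|_k^k$ and $[h*\zeta_1,\zeta_2,\dots,\zeta_k]\le\|h\|_1[\zeta_1,\dots,\zeta_k]$.*

(b) *Let each of $\zeta_1,\dots,\zeta_k$ have the form*
$$\zeta^1(dx_1)\int H(x_2-x_1,\dots,x_\ell-x_1)\,\zeta^2(dx_2)\cdots\zeta^\ell(dx_\ell),$$
*with its own $\ell\ge1$, kernel and factors. Suppose that $|H(v_2,\dots,v_\ell)|\le\prod_jH_j(v_j)$ everywhere, where the $H_j$ are bounded with bounded support. To a partition of the set of all factors associate a graph. Its vertices are the blocks, and for each product and each $j\geq2$ an edge labelled $H_j$ joins the blocks of $\zeta^1$ and $\zeta^j$. Choose a spanning tree in each connected graph. Then*
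$$[\zeta_1,\dots,\zeta_k]\le\sum_{\text{connected partitions}}\ \prod_{\text{blocks}}[\text{block}]\prod_{\text{tree edges}}\|H_j\|_1\prod_{\text{other edges}}\sup H_j .$$

(c) *Given a $\sigma$-field $\mathcal G$, let $\Pi$ be a Poisson cluster process with parent intensity $\Lambda$ and two-point clusters of a fixed law. If $\zeta_1,\dots,\zeta_r$ are $\mathcal G$-measurable, then*
$$[\underbrace{\Pi,\dots,\Pi}_k,\zeta_1,\dots,\zeta_r]\le C_k\sum_{j=1}^k[\underbrace{\Lambda,\dots,\Lambda}_j,\zeta_1,\dots,\zeta_r].$$

(d) *If $\zeta_1,\dots,\zeta_k$ are jointly finitely dependent with range $R$, and $B=b(o,kR+d)$, then*
$$[\zeta_1,\dots,\zeta_k]\le C_k\sum_\pi\prod_{I\in\pi}\mathbb E\prod_{j\in I}|\zeta_j|(B),$$
*where $\pi$ runs through the partitions of $\{1,\dots,k\}$.*

*Proof.* Each one-point marginal of the total variation of a mixed cumulant measure is $[\,\cdots]$ times Lebesgue measure. Part (a) follows from this, from $\prod_j|F(x_j)|\le k^{-1}\sum_j|F(x_j)|^k$, and from Fubini's theorem.

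For (b), the formula of Leonov and Shiryaev [16] expresses the mixed cumulant measure of the product measures $\zeta^1\otimes\dots\otimes\zeta^\ell$ as a sum over the indecomposable, that is connected, partitions. Each summand is the product of the cumulant measures of the blocks. Bound the kernels outside the tree by their suprema. Root the tree at the block whose variable is restricted to $[0,1]^d$, and integrate out one leaf after another. Each leaf contributes $[\text{block}]\,\|H_j\|_1$.

For (c), use the law of total cumulance [5]. A conditional cumulant of order at least two with a $\mathcal G$-measurable argument vanishes. The conditional cumulant measure of $q$ copies of $\Pi$ is $\int\Lambda(x)\,\nu_q(\cdot-(x,\dots,x))\,dx$, where $\nu_q$ is the $q$th moment measure of a cluster and has mass $2^q$.

For (d), a configuration of $k$ points with diameter greater than $kR$ splits into two groups at distance greater than $R$. The cumulant measure therefore vanishes on such configurations. On the remaining ones, express it through moment measures. □

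## References

[1] Beck, J. (1987). Irregularities of distribution. I. *Acta Mathematica*, 159:1–49.

[2] Biscio, C.A.N. and Lavancier, F. (2016). Brillinger mixing of determinantal point processes and statistical applications. *Electronic Journal of Statistics*, 10:582–607.

[3] Błaszczyszyn, B., Yogeshwaran, D., and Yukich, J.E. (2019). Limit theory for geometric statistics of point processes having fast decay of correlations. *Annals of Probability*, 47:835–895.

[4] Brandolini, L., Hofmann, S., and Iosevich, A. (2003). Sharp rate of average decay of the Fourier transform of a bounded set. *Geometric and Functional Analysis*, 13:671–680.

[5] Brillinger, D.R. (1969). The calculation of cumulants via conditioning. *Annals of the Institute of Statistical Mathematics*, 21:215–218.

[6] Dwivedi, R., Feldheim, O.N., Gurel-Gurevich, O., and Ramdas, A. (2019). The power of online thinning in reducing discrepancy. *Probability Theory and Related Fields*, 174:103–131.

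[7] Heinrich, L. (1988). Asymptotic Gaussianity of some estimators for reduced factorial moment measures and product densities of stationary Poisson cluster processes. *Statistics*, 19:87–106.

[8] Heinrich, L. and Klein, S. (2011). Central limit theorems for empirical product densities of stationary point processes. Preprint 10/2011, Institut für Mathematik, Universität Augsburg.

[9] Hörmander, L. (1985). *The Analysis of Linear Partial Differential Operators III*. Springer, Berlin.

[10] Janson, S. (1988). Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. *Annals of Probability*, 16:305–312.

[11] Jolivet, E. (1984). Upper bounds of the speed of convergence of moment density estimators for stationary point processes. *Metrika*, 31:349–360.

[12] Kim, J. and Torquato, S. (2016). Effect of window shape on the detection of hyperuniformity via the local number variance. arXiv:1610.03922.

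[13] Klee, V. (1959). Some new results on smoothness and rotundity in normed linear spaces. *Mathematische Annalen*, 139:51–63.

[14] Krishnapur, M. and Yogeshwaran, D. (2024). Stationary random measures: covariance asymptotics, variance bounds and central limit theorems. arXiv:2411.08848.

[15] Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process*. Cambridge University Press.

[16] Leonov, V.P. and Shiryaev, A.N. (1959). On a method of calculation of semi-invariants. *Theory of Probability and its Applications*, 4:319–329.

[17] Nazarov, F. and Sodin, M. (2012). Correlation functions for random complex zeroes: strong clustering and local universality. *Communications in Mathematical Physics*, 310:75–98.

[18] Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*. 2nd ed. Cambridge University Press.

[19] Schneider, R. and Wieacker, J.A. (1981). Approximation of convex bodies by polytopes. *Bulletin of the London Mathematical Society*, 13:149–156.

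[20] Smirnov, G. and Vershynin, R. (2026). Random sets are close to low-discrepancy sets. arXiv:2607.12263.

[21] Vernicos, C. (2017). Approximability of convex bodies and volume entropy in Hilbert geometry. *Pacific Journal of Mathematics*, 287:223–256.
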